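# Minimax Estimation of the Linear Part in Semivarying Coefficient Models with Feedback and Many Coefficient Functions

Claude

*Autonomous unpublished manuscript*

We estimate the constant coefficients of a semivarying coefficient model when the covariates may depend on earlier responses in an unknown way and the number $p$ of coefficient functions may grow with the sample size $n$. The errors are martingale differences with bounded variance. The covariates satisfy second moment bounds and a conditional identifiability condition. The vector of coefficient functions lies in a fixed ball of smoothness $s$ on $[0,1]^d$. For $p\ge2$ and small $p/n$, we prove that the minimax rate is $n^{-1/2}+(p/n)^{2s/(2s+d)}$ if $s>d/2$, $(p/n)^{1/2}\log(n/p)$ if $s=d/2$, and $(p/n)^{s/d}$ if $s<d/2$. Root-$n$ estimation is therefore possible exactly when $s>d/2$ and $p=O(n^{1/2-d/(4s)})$. This limit on $p$ is the square root of the one that least squares allows for independent data. The rate is attained by local polynomial fitting with a recursive instrument. For fixed $p$, $s>d/2$, stationary absolutely regular data and a variance function with known bounds, a two-stage version is asymptotically normal, with variance no larger than that of Zhang, Lee and Song (2002).

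*AMS subject classifications:* 62G08; 62G20; 62C20; 62M10.

*Key words and phrases:* semivarying-coefficient models; local polynomial fit; feedback; diverging number of coefficient functions; optimal rate of convergence.

## 1. INTRODUCTION

Varying-coefficient models (Hastie and Tibshirani, 1993) keep the interpretation of linear regression while letting the effects of the covariates change with an index. When some effects do not change, we obtain the semivarying coefficient model

$$Y_t=a(U_t)^TX_t+\beta^TZ_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

with $U_t\in[0,1]^d$, $X_t\in\mathbb R^p$ and $Z_t\in\mathbb R^m$. For independent and identically distributed data, $d=1$ and fixed $p$, Zhang, Lee and Song (2002) estimated $\beta$ by averaging local polynomial fits. Their Theorem 1 gives a variance of order $n^{-1}$ and a bias that undersmoothing makes negligible.

For independent data this theorem has been improved several times. Xia, Zhang and Tong (2004), Fan and Huang (2005) and Ahmad, Leelahanon and Li (2005) obtained efficient estimators. Lam and Fan (2008) let the number of constant coefficients diverge. The series methods of Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018) need little smoothness and tolerate very many terms. Weakly dependent data with time as the index were treated by Truquet (2017).

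In many applications the covariates react to earlier responses, as in autoregressions (Chen and Tsay, 1993) and sequential experiments. Such *feedback* can destroy identification in panel models (Chamberlain, 2022). In linear regression it makes the error in a single coefficient depend on the dimension (Khamaru *et al.*, 2021). The available remedies restrict the problem in different ways.

- Deshpande *et al.* (2018) and Ying, Khamaru and Zhang (2023) treat linear models of low dimension.
- Lin *et al.* (2023) require most covariates to be independent and identically distributed.
- Mikusheva and Sølvsten (2024) allow many regressors when the feedback is linear and lasts finitely many periods.
- Lin, Khamaru and Wainwright (2025) allow a nonparametric part when the assignment probabilities of $Z_t$ are known or consistently estimated.

To our knowledge, the best possible rate for $\beta$ under unknown feedback has not been published. In this paper we determine it, up to constants, as a function of $n$, of $p\ge2$, and of the smoothness and size of $a(\cdot)$. We assume martingale difference errors, second moment bounds, and a conditional form of identifiability. The estimator needs no stationarity, mixing or design density. A matching lower bound shows that feedback produces a bias which no estimator removes. In the stationary case with fixed $p$ we also obtain a normal limit, with the variance that is efficient for independent data.

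The main idea is to fit $a(\cdot)$ by local polynomials at all resolutions together, and then to use an instrument for $Z_t$ that depends only on present and past covariates. The instrument is built recursively so that it is nearly orthogonal to the fitted part. The form of the estimator is that of Speckman (1988). Predictable weights were used by Deshpande *et al.* (2018), and residuals that balance themselves appear in defensive forecasting (Vovk, Takemura and Shafer, 2005).

## 2. ESTIMATION PROCEDURE AND ITS PROPERTIES

The technical conditions are listed in the Appendix. Condition (1) says that the errors are martingale differences. Condition (2) places $a(\cdot)$ in a Hölder–Zygmund ball of order $s>0$ and radius $R\ge1$, for the Euclidean norm $|\cdot|$. Condition (3) bounds second moments. Condition (4) says that, at half of the times or more, no combination of $Z_t$ can be predicted accurately by $g(U_t)^TX_t$ with $g$ chosen from the past. Conditions (1), (3) and (4) involve a constant $B\ge1$.

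Let $\mathcal P$ be the set of all models (1.1) satisfying (1)–(4). The quantities $s,d,m,B$ are fixed, and constants may depend on them. Both $p$ and $R$ may vary with $n$. Put $\rho=R(p/n)^{s/d}$ and, for $\rho\le1/2$,

$$\Delta_n=n^{-1/2}+\begin{cases}\rho^{2d/(2s+d)},&s>d/2,\\ \rho\log(1/\rho),&s=d/2,\\ \rho,&s<d/2.\end{cases}\tag{2.1}$$

### 2.1. *Estimation Procedure for the Linear Part*

The procedure has two steps.

In the first step we build the smoother. Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, and let $q=\lfloor s\rfloor$. Let $\Pi_j(u)$ be the vector with entries $1\{u\in Q\}\{2^j(u-u_Q)\}^{\mathbf i}$. Here $Q\in\mathcal Q_j$, $u_Q$ is the centre of $Q$, and $\mathbf i$ runs over the multi-indices of degree at most $q$. Put $k_j=p2^{jd}$, let $J$ be the largest $j$ with $k_j\le n$, and define

$$y_j=R2^{-js}(n/k_j)^{1/2},\qquad \tau_j^2=2^{jd}y_j(1+y_j)/n,\qquad \Lambda=\sum_{j=0}^Jk_j\log(1+y_j).$$

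Lemma 2 shows that $\Lambda/n$ has the order of the second term in (2.1). Let $\phi_t$ stack the vectors $\tau_j\Pi_j(U_t)\otimes X_t$, $0\le j\le J$, and let $S_t=I+\sum_{i\le t}\phi_i\phi_i^T$. Define the $n\times n$ matrices $H$ and $L$ by

$$H_{ti}=\phi_t^TS_n^{-1}\phi_i,\qquad L_{ti}=\phi_t^TS_t^{-1}\phi_i\,1\{i\le t\}.$$

Thus $H$ is a ridge smoother, and $L$ is the same smoother computed at each time from the data then available.

In the second step we form the instrument and the estimator. Let $\mathbf Z$ have rows $Z_t^T$, and let $Y$ and $\varepsilon$ be the vectors of responses and errors. For $\gamma>0$, put

$$W=(I+\gamma L)^{-1}\mathbf Z,\qquad D=W^T(I-H)\mathbf Z,\qquad \hat\beta=D^{-1}W^T(I-H)Y,\tag{2.2}$$

with $\hat\beta=0$ if $D$ is singular. Since $L$ is lower triangular, row $t$ of $W$ depends only on the covariates up to time $t$.

**THEOREM 1.** *For each $\alpha\in(0,1)$ there is a constant $C$, free of $n$, $p$ and $R$, with the following property. Suppose that $\rho\le1/2$ and $C\le\gamma\le n/\Lambda$. Under every model in $\mathcal P$, with probability at least $1-\alpha$, the matrix $D$ is invertible, $\|D^{-1}\|\le C/n$, and*

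$$|\hat\beta-\beta-D^{-1}W^T\varepsilon|\le C\{\Lambda/(n\gamma)\}^{1/2}.\tag{2.3}$$

*Moreover, $EW^T\varepsilon=0$ and $E|W^T\varepsilon|^2\le B^2mn$. In particular, if $\gamma=n/\Lambda$ and $\rho\le1/C$, then*

$$\sup_{\mathcal P}P(|\hat\beta-\beta|>C\Delta_n)\le\alpha.$$

The two terms of $\Delta_n$ play the roles of the standard deviation and the bias in Theorem 1 of Zhang, Lee and Song (2002). All proofs are in the Appendix.

### 2.2. *Optimality of the Rate*

The next theorem shows that neither term can be reduced.

**THEOREM 2.** *Let $p\ge2$ and $B\ge20$. There is a constant $c>0$, free of $n$, $p$ and $R$, such that for $\rho\le c$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P}P(|\tilde\beta-\beta|\ge c\Delta_n)\ge1/4,$$

*where the infimum is over all estimators. If $s>d/2$ and $p\ge4\log n$, the bound remains true when $\mathcal P$ is restricted to independent standard normal errors and to covariates that satisfy the requirement in (4) at every time.*

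**COROLLARY.** *Let $p\ge2$ and $B\ge20$. An estimator with error $O_P(n^{-1/2})$ uniformly over $\mathcal P$ exists if and only if*

$$s>d/2\qquad\text{and}\qquad p=O\big(R^{-d/s}n^{1/2-d/(4s)}\big).$$

For example, take $d=1$ and $s=2$. When $R=1$, the largest admissible order of $p$ is $n^{3/8}$, whereas independent data allow $n^{3/4}$ (Example 3). When $R=\sqrt p$, so that every coefficient function may be of unit size, it is $n^{3/10}$. At $s=d/2$, with $R$ and $p\ge2$ fixed, independent data give the root-$n$ rate and feedback costs exactly a factor $\log n$.

### 2.3. *A Two-Stage Procedure for Stationary Data*

We now let $p$ be fixed and suppose that the error variance is a function $\sigma^2(U_t)\in[1/B,B]$, with $B$ known. Put

$$G(u)=\{E(XX^T\mid U=u)\}^{+}E(XZ^T\mid U=u),\qquad V=Z-G(U)^TX,$$

$$\mathbf A(u)=E(VV^T\mid U=u),\qquad \Sigma=E\{\sigma^{-2}(U)\mathbf A(U)\},$$

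where $+$ denotes the Moore–Penrose inverse. In both stages, (2.2) is used with $R=1$ and with $\gamma$ equal to the square root of the number of observations.

In the first stage, apply (2.2) to the first $n'=\lfloor\sqrt n\rfloor$ observations and compute the residuals $(I-H)(Y-\mathbf Z\hat\beta)$. Average their squares over each cube of a dyadic partition with about $\sqrt{n'}$ cubes, and truncate the averages to $[1/B,B]$. Give empty cubes the value one, and call the result $\hat\sigma^2(\cdot)$.

In the second stage, multiply $(X_t,Z_t,Y_t)$ by $\omega_t$, where $\omega_t=1$ for $t\le n'$ and $\omega_t=1/\hat\sigma(U_t)$ afterwards. Applying (2.2) to all $n$ weighted observations gives $\hat\beta_{TS}$.

**THEOREM 3.** *Let $p$ be fixed and $s>d/2$. Under conditions (1), (5), and (2) with any fixed radius,*

$$\sqrt n(\hat\beta_{TS}-\beta)\to N(0,\Sigma^{-1})\quad\text{in distribution},$$

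*and $W^TW/n\to\Sigma$ in probability in the second stage.*

Condition (5) asks for stationarity and absolute regularity, with no rate of mixing, together with second moments and $E\mathbf A(U)\succ0$.

In the notation of Zhang, Lee and Song (2002), $\boldsymbol\mu_q$ is the first column of $\Gamma_q$, so $\boldsymbol\mu_q^T\Gamma_q^{-1}\boldsymbol\mu_q=1$. Their variance constant $M_2$ is therefore a diagonal entry of $E\{\sigma^2(U)\mathbf A^{-1}(U)\}$. By Jensen's inequality,

$$\Sigma^{-1}\preceq E\{\sigma^2(U)\mathbf A^{-1}(U)\},$$

with equality only if $\sigma^{-2}(U)\mathbf A(U)$ is constant. For independent data, $\Sigma^{-1}$ is the efficiency bound of Chamberlain (1992).

## 3. EXAMPLES

**EXAMPLE 1 (the meaning of condition (4)).** For independent and identically distributed covariates with second moments, (4) holds for some $B$ exactly when $E\mathbf A(U)\succ0$.

Necessity is clear. If (4) fails for every $B$, there are unit vectors $b_k$ and functions $g_k$ with $b_k^TZ-g_k(U)^TX\to0$ in probability. Along a subsequence, $b_k\to b$ and the convergence is almost sure. Given $U=u$, the linear functions of $X$ form a finite-dimensional space, which is closed under almost sure limits. Hence $b^T\mathbf A(U)b=0$.

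Condition (4) also holds when $Z_t$ is a binary treatment whose probability is bounded away from zero and one. That probability may be any unknown function of $U_t$, $X_t$ and the whole past.

**EXAMPLE 2 (ordinary smoothing can fail).** Take $d=p=m=1$, $X_t=1$, $a=0$, $\beta=0$ and standard normal errors. Let $U_t$ cycle through the midpoints of $N$ equal intervals, with $n=2Nk$. Let $Z_t$ be independent standard normal variables, and for $t>n/2$ add to $Z_t$ the sign of the sum of the first $k$ responses at the same midpoint. Conditions (1)–(4) hold.

Consider least squares with one constant per interval. The intervals contribute independently to the numerator of $\hat\beta$, each with mean $-\{k/(2\pi)\}^{1/2}$ and variance $O(k)$. The denominator is of order $n$. As $N\to\infty$, the error is therefore of exact order $(N/n)^{1/2}$, so undersmoothing makes it worse.

**EXAMPLE 3 (independent observations).** Suppose that the observations are independent, that (1)–(4) hold, and that $\rho\to0$. Regress $Y_t$ on $Z_t$ and $\Pi_j(U_t)\otimes X_t$, where $j$ is the largest level with $k_j\le c_1n$. The argument is of the kind used by Donald and Newey (1994).

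The sets $\{|b^TZ-\theta^T(\Pi_j(U)\otimes X)|>1/B\}$ form a class of VC dimension $O(k_j)$. Their counts therefore differ from their expectations by at most $C(k_jn)^{1/2}+O_P(n^{1/2})$, uniformly in $b$ and $\theta$. For small $c_1$, condition (4) then shows that the residual Gram matrix of $Z_t$ exceeds $nI/(4B^3)$ with probability tending to one. Conditionally on all the covariates, the errors are independent and centred. The estimation error is thus $O_P(n^{-1/2}+\rho)$. For $R=1$, this is root-$n$ when $p=O(n^{1-d/(2s)})$.

## 4. FINAL REMARKS

The lower bound needs $p\ge2$, because it chooses $X_t$ orthogonal to a vector determined by the past. We have not determined the rate for $p=1$ and $s\le d/2$. The general part of Theorem 2 uses errors with bounded variance and rare large values, and the normal version is proved only in the stated range. The procedure of Theorem 1 uses $s$ and $R$. Adaptation to these quantities, and the limit distribution without stationarity or with growing $p$, are not treated here.

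## APPENDIX

Write $\xi_t=(U_t,X_t,Z_t)$ and $\nu=1/B$. Let $\mathcal F_t$ be generated by the first $t$ observations, and trivial for $t\le0$. Call a law of $(U,X,Z)$ *exciting* if

$$P(|b^TZ-g(U)^TX|>\nu)\ge\nu$$

for every unit vector $b$ and every measurable $g$. The conditions are as follows.

(1) $E(\varepsilon_t\mid\mathcal F_{t-1},\xi_t)=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1},\xi_t)\le B$.

(2) The function $a$ is measurable and $\sup|a|\le R$. On each cube in $[0,1]^d$ of side $h$, it is uniformly within $Rh^s$ of an $\mathbb R^p$-valued polynomial of degree at most $q$.

(3) $\sum_tE|Z_t|^2\le Bmn$, and $\sum_tE\{g(U_t)^TX_t\}^2\le Bn\sup|g|^2$ for every nonrandom measurable $g$.

(4) There are an integer $1\le r\le B$ and events $E_t\in\mathcal F_{t-r}$, of which at least $n/2$ occur almost surely, such that on $E_t$ the conditional law of $\xi_t$ given $\mathcal F_{t-r}$ is exciting.

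(5) The sequence $(\xi_t,Y_t)$ is strictly stationary and absolutely regular, $E|X|^2+E|Z|^2<\infty$, $E\mathbf A(U)\succ0$, and $E(\varepsilon_t^2\mid\mathcal F_{t-1},\xi_t)=\sigma^2(U_t)\in[1/B,B]$.

The second part of (3) holds if $E(X_tX_t^T\mid U_t)\preceq BI$. Condition (4) is a martingale small-ball condition, related to that of Simchowitz *et al.* (2018).

Let $\Phi$ have rows $\phi_t^T$, so that $H=\Phi S_n^{-1}\Phi^T$ and $0\preceq H\preceq I$. Put $\ell_t=L_{tt}\in[0,1)$ and $\|v\|_H^2=v^THv$. Quantities such as $\ell_t$ and $\theta_t$ below are zero for $t\le0$. The first lemma is deterministic. It rests on the recursions of Brown, Durbin and Evans (1975) and Lai and Wei (1982).

**LEMMA 1.** *Let $z=(I+\gamma L)w$ and $\theta_t=S_t^{-1}\sum_{i\le t}\phi_iw_i$.*

*(a) $\sum_t\ell_t\le\log\det S_n$.*

*(b) $\|v\|_H^2\le2v^TLv$ for all $v$. Hence $|w|^2+\frac\gamma2\|w\|_H^2\le w^Tz$ and $|w|\le|z|$.*

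*(c) Let $r\ge1$, $0<K\le\gamma/2$ and $\mathcal T=\{t:\gamma\sum_{t-r<i\le t}\ell_i\le K\}$. Then $n-|\mathcal T|\le r\gamma K^{-1}\log\det S_n$, and*

$$\sum_{t\in\mathcal T}(z_t-\gamma\phi_t^T\theta_{t-r}-w_t)^2\le4rK^2|w|^2.$$

*Proof.* Part (a) follows from $\det S_{t-1}=(1-\ell_t)\det S_t$.

For (b), put $\mu_t=\sum_{i\le t}\phi_iv_i$. Since $S_t^{-1}\preceq S_{t-1}^{-1}$,

$$2v_t(Lv)_t=2(\mu_t-\mu_{t-1})^TS_t^{-1}\mu_t\ge\mu_t^TS_t^{-1}\mu_t-\mu_{t-1}^TS_{t-1}^{-1}\mu_{t-1}.$$

Summing over $t$ gives the result.

The first claim in (c) follows from (a). For the second, put $\tilde w_i=w_i-\phi_i^T\theta_{i-1}$, so that $\theta_i-\theta_{i-1}=S_i^{-1}\phi_i\tilde w_i$. Observation $i$ increases the minimized ridge criterion by $(1-\ell_i)\tilde w_i^2$. Therefore

$$\sum_i(1-\ell_i)\tilde w_i^2=\min_\theta\{|w-\Phi\theta|^2+|\theta|^2\}\le|w|^2.$$

Let $t\in\mathcal T$ and $t-r<i\le t$. The inequalities $S_{k-1}\succeq(1-\ell_k)S_k$ give $S_i\succeq S_t/2$, so $(\phi_t^TS_i^{-1}\phi_i)^2\le2\ell_t\ell_i$. Also $\ell_i\le1/2$. By the Cauchy–Schwarz inequality,

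$$\{\gamma\phi_t^T(\theta_t-\theta_{t-r})\}^2\le4K^2\sum_{t-r<i\le t}(1-\ell_i)\tilde w_i^2.$$

Now use $z_t-w_t=\gamma\phi_t^T\theta_t$ and sum over $t$. ∎

**LEMMA 2.** *Let $\rho\le1/2$, and let $j_0$ be the largest $j\le J$ with $y_j\ge1$.*

*(a) We have $y_{j_0}\asymp1$, $k_{j_0}/n\asymp\rho^{2d/(2s+d)}$ and $\Lambda\asymp\sum_{j=j_0}^Jk_jy_j$. The ratio $\Lambda/n$ has the order of the second term in (2.1).*

*(b) Under (2) and (3), $a(U_t)^TX_t=\phi_t^T\mathbf c+e_t$, where $\mathbf c$ is nonrandom, $|\mathbf c|^2\le C\Lambda$ and $E|\mathbf e|^2\le C\Lambda^2/n$.*

*(c) Under (1) and (3), $E\log\det S_n\le C\Lambda$ and $E\|\varepsilon\|_H^2\le C\Lambda$.*

*Proof.* (a) We have $y_j=\rho(k_j/n)^{-s/d-1/2}$, $y_0\ge1$ and $k_J\asymp n$. This gives the first two claims. Below $j_0$, the numbers $k_j$ decrease geometrically and $\log(1+y_j)$ grows only linearly in $j_0-j$. These levels therefore contribute $O(k_{j_0})$ to $\Lambda$. For $j\ge j_0$, $\log(1+y_j)\asymp y_j$. Finally, sum $k_jy_j/n=\rho(k_j/n)^{1/2-s/d}$, noting that $J-j_0+1\asymp\log(1/\rho)$.

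(b) Let $P_j$ be a piecewise polynomial on $\mathcal Q_j$ within $R2^{-js}$ of $a$, and put $P_{-1}=0$. Then $\sup|P_j-P_{j-1}|\le CR2^{-js}$. Apply the equivalence of norms on polynomials to each scalar projection. On each cube, the coefficients of $P_j-P_{j-1}$ in the basis $\Pi_j$ then have norm at most $CR2^{-js}$, with $C$ free of $p$. Dividing them by $\tau_j$ defines $\mathbf c$, and

$$|\mathbf c|^2\le C\sum_j\frac{2^{jd}R^22^{-2js}}{\tau_j^2}=C\sum_j\frac{k_jy_j}{1+y_j}\le C\Lambda.$$

By (3), $e_t=(a-P_J)(U_t)^TX_t$ satisfies $E|\mathbf e|^2\le Cn\rho^2\le C\Lambda^2/n$.

(c) Let $q_*$ be the number of monomials, so that $|\Pi_j|^2\le q_*$. Condition (3) gives $\sum_tE|X_t|^2\le Bnp$. The $j$th diagonal block of $S_n$ has size $q_*k_j$, and its average eigenvalue has expectation at most $1+By_j(1+y_j)$. Fischer's determinant inequality and the concavity of the logarithm give

$$E\log\det S_n\le q_*\sum_jk_j\log\{1+By_j(1+y_j)\}\le2Bq_*\Lambda.$$

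The entries $L_{ti}$ are bounded by one and are determined by $\mathcal F_{t-1}$ and $\xi_t$. By Lemma 1(b) and (1),

$$E\|\varepsilon\|_H^2\le2E\varepsilon^TL\varepsilon=2E\sum_t\ell_t\varepsilon_t^2\le2BE\log\det S_n.\qquad∎$$

***Proof of Theorem 1.*** The vector $W^T\varepsilon$ is a sum of martingale differences. Lemma 1(b) gives $\|W\|_F\le\|\mathbf Z\|_F$, so its moments are as stated. Also $\Lambda^2/n\le\Lambda/\gamma$. By Lemma 2 and Markov's inequality there is a constant $K_0\geq1$ such that, with probability at least $1-\alpha/2$,

$$\|\mathbf Z\|_F^2+|W^T\varepsilon|^2\le K_0n,\qquad \log\det S_n+\|\varepsilon\|_H^2\le K_0\Lambda,\qquad|\mathbf e|^2\le K_0\Lambda/\gamma.\tag{A.1}$$

We work on this event. For $b\in\mathbb R^m$, write $z=\mathbf Zb$ and $w=Wb$.

First, we bound $W^TW$ from below. Take $K=8rK_0/\nu$ in Lemma 1(c), which is allowed when $\gamma\ge C$. Then $n-|\mathcal T|\le\nu n/8$. Fix a unit vector $b$. We have $\gamma\phi_t^T\theta_{t-r}=g_t(U_t)^TX_t$, where the function $g_t$ is determined by $\mathcal F_{t-r}$. Put

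$$I_t=1\{|z_t-g_t(U_t)^TX_t|>\nu\}.$$

By (4), $\sum_tE(I_t\mid\mathcal F_{t-r})\ge\nu n/2$. The variables $I_t-E(I_t\mid\mathcal F_{t-r})$ are uncorrelated at lags of $r$ or more, so their sum has variance at most $2rn$. Hence $\sum_tI_t\ge\nu n/4$, except on an event of probability $O(1/n)$. Lemma 1(c) now gives

$$\nu^3n/8\le\sum_{t\in\mathcal T}(z_t-\gamma\phi_t^T\theta_{t-r})^2\le(2+8rK^2)|w|^2.$$

Thus $|Wb|^2\ge4c_0n$ for a constant $c_0>0$.

Apply this on a net of the unit sphere with mesh $(c_0/K_0)^{1/2}$, and use $\|W\|^2\le K_0n$. We obtain

$$W^TW\succeq c_0nI.\tag{A.2}$$

The additional exceptional probability is $O(1/n)$. Since $n\ge\gamma\Lambda\ge\gamma\log2$, it is below $\alpha/2$ when $C$ is large.

Next, we deduce (2.3) from (A.1) and (A.2). By Lemma 1(b), for $\gamma\ge2K_0/c_0$ and every $b$,

$$b^TDb\ge|w|^2+\frac\gamma2\|w\|_H^2-\|w\|_H|z|\ge|w|^2+\frac\gamma4\|w\|_H^2-\frac{|z|^2}\gamma\ge\frac12|w|^2+\frac\gamma4\|w\|_H^2.$$

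In particular, $\|D^{-1}\|\le2/(c_0n)$.

Now take $b=\hat\beta-\beta-D^{-1}W^T\varepsilon$. Since $(I-H)\Phi=\Phi S_n^{-1}$,

$$b^TDb=w^T\{(I-H)\mathbf e+\Phi S_n^{-1}\mathbf c-H\varepsilon\}\le|w||\mathbf e|+\|w\|_H(|\mathbf c|+\|\varepsilon\|_H).$$

The last two displays give

$$\frac{c_0n}4|b|^2\le\frac14|w|^2\le|\mathbf e|^2+\frac{(|\mathbf c|+\|\varepsilon\|_H)^2}\gamma\le\frac{C\Lambda}\gamma.$$

This proves (2.3). The last assertion follows from (A.1) and Lemma 2(a). ∎

***Proof of Theorem 2.*** It suffices to treat the two terms of $\Delta_n$ separately. Throughout, coordinates $2,\dots,m$ of $Z_t$ are independent standard normal variables with zero coefficients, and $z_t$ denotes the first coordinate.

*Step 1: the term $n^{-1/2}$.* Take $X_t=0$, with $z_t$ and $\varepsilon_t$ independent standard normal. The models with $\beta_1=0$ and $\beta_1=n^{-1/2}$ have Kullback–Leibler divergence $1/2$. Their total variation distance is at most $1/2$, which gives the bound.

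*Step 2: the design and the coefficient functions.* Let $p'=\lfloor p/2\rfloor$, and let $\iota_l:\mathbb R^2\to\mathbb R^p$ place a vector in coordinates $2l-1$ and $2l$, for $l\le p'$. Given $N$ points, called *sites*, with $Np'\le n$, let $(U_t,l_t)$ cycle through all pairs of a site and an index $l$, with $l$ changing fastest. Each pair occurs at most $2n/(Np')$ times. We shall take

$$X_t=\sqrt{p'}\,\iota_{l_t}x_t,\qquad |x_t|\le1.$$

A run of $p'$ times at one site contributes at most $p'\sup|g|^2$ to the second sum in (3). That part of (3) therefore holds.

Fix a smooth $\psi$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$, $\int\psi\ge3/4$, and $\psi=1$ at the centre. A *unit* of level $j$ is a pair $\upsilon=(Q,l)$ with $Q\in\mathcal Q_j$. It is *visited* at time $t$ if $U_t\in Q$ and $l_t=l$. Let $\psi_\upsilon=\psi_Q$ be $\psi$ rescaled to $Q$. Put $\lambda_\upsilon=\lambda_j=\kappa R2^{-js}$, where $\kappa$ is a small constant. For vectors $\vartheta_\upsilon\in\mathbb R^2$, indexed by the units of the levels in use, define

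$$a_\vartheta(u)=p'^{-1/2}\sum_{\upsilon=(Q,l)}\lambda_\upsilon\psi_\upsilon(u)\,\iota_l\vartheta_\upsilon .$$

Writing $\sum^{(t)}$ for a sum over the units visited at time $t$, we have

$$a_\vartheta(U_t)^TX_t=\sum\nolimits^{(t)}\lambda_\upsilon\psi_\upsilon(U_t)\,x_t^T\vartheta_\upsilon.$$

Suppose that $\sum_l|\vartheta_{Q,l}|^2\le8p'$ for every $Q$. The level $j$ part of $a_\vartheta$ then has derivatives of order $i\le q+1$ bounded by $C\kappa R2^{j(i-s)}$. On a cube of side $h$, replace the levels with $2^j\le1/h$ by their Taylor polynomials and discard the others. The error is at most $C\kappa Rh^s$, because $0<s<q+1$. Hence (2) holds for small $\kappa$.

*Step 3: the term $\Lambda/n$.* We construct models with $\beta=0$ whose mixture is a model with $a=0$ and $\beta_1=\delta$, where $\delta\asymp\Lambda/n$. The orthogonal move comes from vector balancing games (Spencer, 1977), and the freezing rule from Lovett and Meka (2015).

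Let $j_1$ be the largest level with $k_{j_1}\le\kappa^2n$. For small $\rho$ we have $j_1>j_0$, and we use the levels $j_0,\dots,j_1$. Put

$$n_j=12n/k_j,\qquad\eta_\upsilon=\eta_j=\kappa n_j^{-1/2},\qquad\delta=\frac14\sum_{j=j_0}^{j_1}\lambda_j\eta_j.$$

Since $\lambda_j\eta_j=\kappa^2k_jy_j/(\sqrt{12}\,n)$ and $J-j_1$ is bounded, Lemma 2(a) gives $\delta\asymp\Lambda/n$.

The function $F=\sum_j\lambda_j\eta_j\sum_{Q\in\mathcal Q_j}\psi_Q$ lies in $[0,4\delta]$ and has integral at least $3\delta$. Thus $F\ge2\delta$ on a set of volume at least $1/2$. Choose one site with $F\ge2\delta$ in each of $N=2^{j_1d-1}$ distinct cubes of $\mathcal Q_{j_1}$. A unit of level $j$ is then visited at most $n_j$ times.

*The walk.* Attach to each unit a vector $M_\upsilon(t)\in\mathbb R^2$, with $M_\upsilon(0)=0$. Call the unit *frozen* once $|M_\upsilon|>1/2$. At time $t$, choose by a fixed rule a unit vector $x_t$ orthogonal to $\sum^{(t)}\lambda_\upsilon\psi_\upsilon(U_t)M_\upsilon(t-1)$. Let $F_t$ be the sum of $\lambda_\upsilon\eta_\upsilon\psi_\upsilon(U_t)$ over the visited units that are not frozen. Call $t$ *live* if $F_t\ge\delta$.

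At a live time, draw an independent fair sign $z_t$, and add $(\delta/F_t)\eta_\upsilon z_tx_t$ to each visited $M_\upsilon$ that is not frozen. At other times, put $z_t=0$ and change nothing. In both cases,

$$\sum\nolimits^{(t)}\lambda_\upsilon\psi_\upsilon(U_t)\,x_t^TM_\upsilon(t)=\delta z_t.\tag{A.3}$$

Each $M_\upsilon$ is a martingale, with $|M_\upsilon|\le1$ and $E|M_\upsilon(n)|^2\le\kappa^2$. A unit therefore freezes with probability at most $4\kappa^2$. If $t$ is not live, the sum of $\lambda_\upsilon\eta_\upsilon$ over its frozen visited units exceeds $\delta$. By Markov's inequality, this has probability at most $16\kappa^2$.

Given the walk, draw the $\vartheta_\upsilon\in\{-1,1\}^2$ independently, with means $M_\upsilon(n)$. Put

$$\mu_t=\sum\nolimits^{(t)}\lambda_\upsilon\psi_\upsilon(U_t)\,x_t^T\{\vartheta_\upsilon-M_\upsilon(t)\},\qquad\bar\lambda=3\sum_{j=j_0}^{j_1}\lambda_j.$$

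Then $|\mu_t|\le\bar\lambda$ and $\bar\lambda^2n_{j_0}\le C\kappa^2y_{j_0}^2\le C\kappa^2$. In particular, $\bar\lambda\le1$ for small $\kappa$.

*The observations.* Given the walk and $\vartheta$, draw independent signs $\varsigma_t$ with means $\mu_t/\bar\lambda$. Independently of everything else, draw Bernoulli variables $I_t$ with mean $\bar\lambda^2$. Call the units of level $j_0$ *blocks*. Time $t$ is *open* if $I_i=0$ at all earlier visits $i$ to the same block. At an open time we observe $X_t$ and $z_t$ as above, and

$$Y_t=\delta z_t+I_t\varsigma_t/\bar\lambda.$$

At other times we observe $X_t=0$, $z_t=0$ and $Y_t=0$. A given time fails to be open with probability at most $\bar\lambda^2n_{j_0}\le C\kappa^2$. Whether $t$ is open, and if so whether it is live, can be read from the past observations. Different blocks are independent.

Let $\bar P$ be the law of the observations, and $P_\vartheta$ their conditional law given $\vartheta$. At an open time, (A.3) gives

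$$E(Y_t\mid\mathcal F_{t-1},\xi_t,\vartheta)=\delta z_t+\mu_t=a_\vartheta(U_t)^TX_t.$$

So $P_\vartheta$ satisfies (1.1) with $a=a_\vartheta$ and $\beta=0$.

At an open time, the data from the current block reveal only its walk up to time $t$ and the zero values of the earlier $I_i$. Hence $E(\vartheta_\upsilon\mid\mathcal F_{t-1},\xi_t)=M_\upsilon(t)$ for the visited units, and

$$E(Y_t\mid\mathcal F_{t-1},\xi_t)=\delta z_t.$$

So $\bar P$ satisfies (1.1) with $a=0$ and $\beta_1=\delta$. At the other times both model equations hold trivially. In all these models the conditional error variance is at most one, and (1)–(3) hold.

*Condition (4).* For each of these laws, let $E_t$ be the event that $t$ is open and live and that $z_t=1$ has conditional probability in $[1/4,3/4]$ given $\mathcal F_{t-1}$. On $E_t$ the conditional law of $\xi_t$ is exciting. Indeed, $(U_t,X_t)$ is determined by the past. If $|b_1|\ge1/2$, then $b^TZ_t$ is at least $1/2$ away from any fixed point with probability at least $1/4$. If $|b_1|<1/2$, it has an independent normal component with variance at least $3/4$.

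Under $\bar P$, $z_t$ is a fair sign at open live times. By Pinsker's inequality, an open live time at which $E_t$ fails under $P_\vartheta$ contributes at least $1/8$ to the conditional divergence between the laws of $z_t$ under $P_\vartheta$ and $\bar P$. By the chain rule for mutual information, the expected sum of these divergences is at most the entropy of $\vartheta$. That entropy is at most $2k_{j_1}\le2\kappa^2n$. The expected number of times at which $E_t$ fails is therefore at most $C\kappa^2n$, both under $\bar P$ and on average under $P_\vartheta$.

Modify each law as follows. After $\lfloor n/2\rfloor$ failures, generate all remaining observations as in Step 1, with that law's value of $\beta$. The modified laws belong to $\mathcal P$, with $r=1$. For small $\kappa$, Markov's inequality shows that $\bar P$ changes by at most $1/8$ in total variation. The same is true of $P_\vartheta$ on average over $\vartheta$.

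One of the events $\{\tilde\beta_1\le\delta/2\}$ and $\{\tilde\beta_1\ge\delta/2\}$ has $\bar P$-probability at least $1/2$. Since $\bar P$ is the mixture of the $P_\vartheta$, one of the modified laws gives $|\tilde\beta-\beta|\ge\delta/2$ probability at least $3/8$. This proves the first assertion.

*Step 4: normal errors.* Let $s>d/2$. We let the covariates carry a controlled amount of information about the parameter; Jin (2026) uses a related device for bandit regret.

Use only level $j_0$, with the centres of its cubes as sites, and put $\lambda=\lambda_{j_0}$. Each unit is visited at most $n_{j_0}$ times. Choose $\kappa$ so that $\lambda^2n_{j_0}\le1/2$, and put $\delta=\lambda^2/4$. Then $\delta\asymp\rho^{2d/(2s+d)}$ and $\delta\le1$.

Give the $\vartheta_\upsilon$ independent $N(0,I_2)$ priors, and consider the two hypotheses $\beta_1=\pm\delta$. We show by induction that the posterior of each $\lambda\vartheta_\upsilon$ is $N(\mu^\pm,\Omega)$, independently over units, with the same $\Omega\succeq\lambda^2I/2$ under both signs. Both means are functions of the past data.

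For the unit visited at time $t$, choose a unit vector $x_t$ orthogonal to $\mu^+-\mu^-$. Put $\mu=x_t^T\mu^+=x_t^T\mu^-$ and $v=x_t^T\Omega x_t\ge2\delta$. With $z_t^0$ and $\varepsilon_t$ independent standard normal, let

$$z_t=\mp\frac\delta v(\lambda x_t^T\vartheta_\upsilon-\mu)+\Big(1-\frac{\delta^2}v\Big)^{1/2}z_t^0,\qquad Y_t=\lambda x_t^T\vartheta_\upsilon\pm\delta z_t+\varepsilon_t.$$

The posterior remains normal. Under both signs its precision increases by

$$\Big\{1+\frac{\delta^2}{v(v-\delta^2)}\Big\}x_tx_t^T\preceq2I.$$

The precision therefore never exceeds $(\lambda^{-2}+2n_{j_0})I\preceq2\lambda^{-2}I$, which completes the induction.

Given the past, and after integrating out $\vartheta$, the pair $(z_t,Y_t)$ is normal. Its mean is $(0,\mu)$ and its covariance matrix is $\operatorname{diag}(1,1+v-\delta^2)$, under either sign. The two mixture laws of the data are thus identical.

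Given $\vartheta$ and the past, $z_t$ is normal with variance at least $1/2$, so the conditional law of $\xi_t$ is exciting at every time. Under the mixture $Ez_t^2=1$, so (3) fails with prior probability at most $1/20$. The bound $P(\chi^2_{2p'}>8p')\le e^{-p'}$ shows that (2) fails with prior probability at most $ne^{-p'}$. This is at most $1/20$ when $p\ge4\log n$ and $\rho$ is small, since $n$ is then large.

One of the events $\{\tilde\beta_1\le0\}$ and $\{\tilde\beta_1\ge0\}$ has probability at least $1/2$ under the common law. Some admissible model therefore gives $|\tilde\beta-\beta|\ge\delta$ probability at least $2/5$. Together with Step 1, this proves the second assertion. ∎

***Proof of the Corollary.*** If $\rho$ is small, apply Theorems 1 and 2 and compare (2.1) with $n^{-1/2}$, noting that $\rho\ge n^{-s/d}$. Otherwise, decrease $R$ and $p$ until $\rho$ is of the order of a small constant. This gives a submodel, in which the unused coordinates of $X_t$ are zero. Theorem 2 then excludes uniform consistency. ∎

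For Theorem 3 we need one more lemma. Let $\chi(r)\to0$ be the coefficients of absolute regularity. They bound the expected total variation distance between the conditional law of $(\xi_t,Y_t)$ given $\mathcal F_{t-r}$ and its marginal law.

**LEMMA 3.** *Assume (5), with $p$ fixed. Let $\zeta_t=\zeta(\xi_t)$ be square integrable, with $E(\zeta X\mid U)=0$. For every $\eta>0$ there is an $r$ with the following property. If $f_t=g_t(U_t)^TX_t$ with $g_t$ determined by $\mathcal F_{t-r}$, and $\mathcal T$ is any random set with $n-|\mathcal T|=o_P(n)$, then*

$$\sum_{t\in\mathcal T}\zeta_tf_t\le\eta\sum_{t\in\mathcal T}f_t^2+\Xi_n,\qquad\Xi_n\ge0,\qquad\limsup E\Xi_n/n\le3\eta.$$

*Proof.* Put $\Psi_M(\zeta,f)=\min(\eta f^2-\zeta f,M)$, which is at least $-\zeta^2/(4\eta)$. Define

$$h_M(u)=\inf_{g\in\mathbb R^p}E\{\Psi_M(\zeta,g^TX)\mid U=u\}\le0.$$

This function is measurable, since rational $g$ suffice, and it increases with $M$. We claim that it tends to zero for almost every $u$.

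Take near-minimizers $g_M$ in the range of $E(XX^T\mid U=u)$. If a subsequence converges to some $g$, Fatou's lemma gives $\lim h_M(u)\ge\eta E\{(g^TX)^2\mid U=u\}\ge0$. Otherwise $|g_M|\to\infty$, and $g_M/|g_M|$ converges along a subsequence. Then $|g_M^TX|\to\infty$ with positive conditional probability, and Fatou's lemma gives $h_M(u)\to\infty$. This is impossible, so the claim holds.

By dominated convergence we can fix $M$ such that $Eh_M(U)\ge-\eta$ and $E\{\zeta^2/(4\eta)-M\}_+\le\eta$. Choose $r$ with $2M\chi(r)\le\eta$, and put $\bar\Psi_t=\max\{\Psi_M(\zeta_t,f_t),-M\}$. Then

$$\sum_{t\in\mathcal T}(\zeta_tf_t-\eta f_t^2)\le-\sum_{t=1}^n\bar\Psi_t+M(n-|\mathcal T|)+\sum_{t=1}^n\{\zeta_t^2/(4\eta)-M\}_+.$$

The variable $-E(\bar\Psi_t\mid\mathcal F_{t-r})$ is at most $\eta$ plus $2M$ times the total variation distance above. The sum of the variables $\bar\Psi_t-E(\bar\Psi_t\mid\mathcal F_{t-r})$ has variance $O(n)$. The result follows. ∎

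***Proof of Theorem 3.*** We first consider general weights $\omega_t\in[B^{-1/2},B^{1/2}]$, determined by $\mathcal F_{t-1}$ and $U_t$, such that

$$n^{-1}\sum_tE|\omega_t-\omega(U_t)|\to0\tag{A.4}$$

for a fixed function $\omega$ with values in the same interval. The weighted data satisfy (1.1), (1) and (3), with a larger constant and the original filtration. The true radius in (2) affects only the constants in Lemma 2. Here $\gamma=\sqrt n$ and $\Lambda\asymp n^{d/(2s+d)}=o(\sqrt n)$.

Fix $b$, and put $z_t=\omega_tb^TZ_t$, $w=Wb$ and $v_t=\omega(U_t)b^TV_t$. We show that

$$|w-v|^2=o_P(n).\tag{A.5}$$

By (A.4) and uniform integrability, $\sum_t\{\omega_t-\omega(U_t)\}^2|V_t|^2=o_P(n)$. Smooth functions $g$ make $E\{(Gb-g)(U)^TX\}^2$ arbitrarily small. To see this, truncate $Gb$ and then approximate it in $L^2$ of the finite measure $E(|X|^2;U\in du)$.

Lemma 2(b), applied to such a $g$, gives $z=v+\Phi\mathbf c'+\mathbf e'$. Here $\mathbf c'^TS_n\mathbf c'=O_P(n)$, and $\limsup E|\mathbf e'|^2/n$ is as small as we wish. By Lemma 1(b),

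$$|w|^2+\frac\gamma2\|w\|_H^2\le w^Tv+\|w\|_H(\mathbf c'^TS_n\mathbf c')^{1/2}+|z||\mathbf e'|.$$

Since $\gamma\to\infty$, it follows that $|w|^2\le w^Tv+o_P(n)$.

Next apply Lemma 1(c), with $r$ fixed and $K=(\Lambda/\sqrt n)^{1/2}\to0$. Then $n-|\mathcal T|=o_P(n)$, and

$$\sum_{t\in\mathcal T}\{w_t-\omega_t(b^TV_t+f_t)\}^2=o_P(n),$$

where $f_t$ has the form required in Lemma 3. Consequently

$$\sum_{t\in\mathcal T}f_t^2\le C\Big(|z|^2+\sum_t(b^TV_t)^2\Big)+o_P(n),$$

with $C$ free of $r$. Uniform integrability gives $\sum_{t\notin\mathcal T}v_t^2=o_P(n)$. Thus

$$v^T(w-v)=\sum_{t\in\mathcal T}\zeta_tf_t+o_P(n),\qquad\zeta_t=\omega^2(U_t)b^TV_t.$$

Apply Lemma 3 to $f_t$ and to $-f_t$, with $\eta$ arbitrarily small. This shows that $v^T(w-v)=o_P(n)$. Since $|w-v|^2=|w|^2-w^Tv-v^T(w-v)$, (A.5) follows.

Put $\Sigma_\omega=E\{\omega^2(U)\mathbf A(U)\}\succ0$. By (A.5) and the ergodic theorem, $W^TW/n\to\Sigma_\omega$ in probability. Lemma 1(b) gives $\|w\|_H^2\le2|z|^2/\gamma=o_P(n)$, so $D/n\to\Sigma_\omega$ as well. Hence (A.2) holds with probability tending to one.

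The deduction of (2.3) from (A.1) and (A.2) did not use (4). It therefore applies here and gives a remainder $o_P(n^{-1/2})$. Let $W_t^T$ be row $t$ of $W$. By (A.5), the martingale $\sum_t\{\omega_tW_t-\omega^2(U_t)V_t\}\varepsilon_t$ has predictable variation $o_P(n)$, so it is $o_P(\sqrt n)$. Therefore

$$\sqrt n(\hat\beta-\beta)=\Sigma_\omega^{-1}n^{-1/2}\sum_t\omega^2(U_t)V_t\varepsilon_t+o_P(1).$$

The summands are stationary, ergodic, square integrable martingale differences, so they obey the central limit theorem (Billingsley, 1961). For $\omega=1/\sigma$, the limit is $N(0,\Sigma^{-1})$.

It remains to verify (A.4) for the two-stage weights. The result just proved, with $\omega_t=1$, applies to the first stage. The residual vector there differs from $\varepsilon$ by

$$(I-H)\{\mathbf Z(\beta-\hat\beta)+\mathbf e\}+\Phi S_{n'}^{-1}\mathbf c-H\varepsilon,$$

whose squared norm is $o_P(n')$ by Lemma 2.

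Let $k\asymp\sqrt{n'}$ be the number of cubes, and let $h_t$ be a bounded function of observation $t$. Centre $h_t1\{U_t\in Q\}$ at its conditional mean given $\mathcal F_{t-r}$. This gives

$$E\sum_Q\Big|\frac1{n'}\sum_{t\le n'}h_t1\{U_t\in Q\}-Eh1\{U\in Q\}\Big|\le\sup|h|\,\{(2rk/n')^{1/2}+2\chi(r)\}.$$

Letting $n'$ and then $r$ tend to infinity shows that the left side tends to zero. By truncation, this also holds for $h_t=\varepsilon_t^2$.

Put $\pi_Q=P(U\in Q)$, $s_Q=E\varepsilon^21\{U\in Q\}$ and $\sigma_Q^2=s_Q/\pi_Q$. Let $\hat\pi_Q$ and $\hat s_Q$ be the empirical versions, based on the residuals. Then

$$\sum_Q\pi_Q|\hat\sigma_Q^2-\sigma_Q^2|\le\sum_Q\{2B|\hat\pi_Q-\pi_Q|+|\hat s_Q-s_Q|\}=o_P(1).$$

By martingale convergence, the step functions $\sigma_Q^2$ tend to $\sigma^2$ in $L^1(P_U)$. Since $\hat\sigma^2$ is bounded, $E\int|\hat\sigma^2-\sigma^2|\,dP_U\to0$. For $t>2n'$, the expectation $E|\hat\sigma^2(U_t)-\sigma^2(U_t)|$ exceeds this quantity by at most $B\chi(n')$. This proves (A.4). ∎
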